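# Randomness-Efficient Distributed Covariance Sketch: Every Random Bit Halves the Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The rows of a matrix $A\in\mathbb R^{n\times d}$ are spread over $s$ machines, and a coordinator wants a matrix $B$ with $\|A^TA-B^TB\|_2\le\varepsilon\|A\|_F^2$. Huang, Lin, Zhang and Zhang showed that deterministic protocols need $\Omega(sd/\varepsilon)$ bits, and that randomization saves a factor of about $\sqrt s$. We ask how many random bits this saving takes.

We prove that with $\rho$ random bits in the whole system, the communication complexity is $\Theta(2^{-\rho}sd/\varepsilon)$ bits. For $d\ge\max\{s,1/\varepsilon\}$ this holds up to $\rho\approx\frac13\log s$. If also $d\ge\sqrt{s\log s}/\varepsilon$, it holds until the cost falls to $O(\sqrt{s\log s}\,d/\varepsilon)$ bits. That takes at most $\frac12\log s$ random bits, too few to name a machine. The protocol has two rounds, and we show that the second is necessary: one-round protocols with $\frac12\log\frac1{s\varepsilon}-O(1)$ random bits still need $\Omega(sd/\varepsilon)$ bits.

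**Keywords:** Matrix Sketching, Communication Complexity, Derandomization, Tournaments, PCA

## 1. Introduction

When a data set is too large to move, each machine can summarize its own part and send the summary. The errors of deterministic summaries may all point the same way, while the errors of independent unbiased summaries tend to cancel. This explains why randomized protocols communicate less. It also suggests that the saving needs a good deal of independence among the machines. We show that it does not.

**Covariance sketch.** A covariance sketch of $A$ is a matrix $B$ such that $B^TB$ is close to $A^TA$ in spectral norm. Huang et al. (2021) separated the deterministic and randomized costs of computing one. Their randomized algorithm tosses an independent coin for every significant singular vector on every machine. We study what lies between their two results: *how much communication does each random bit buy?*

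**Distributed models.** The rows of $A$ are divided arbitrarily among $s$ machines, each linked to a coordinator. In a *one-round* protocol, the machines each send one message, simultaneously. In a *two-round* protocol, the coordinator replies and the machines each send one more. Our lower bound for general protocols also holds in the blackboard model, where all messages are public.

We count only communication and randomness. Our protocols use fixed tables whose existence is proved by the probabilistic method, and they are not computationally efficient.

### 1.1 Preliminaries and Notation

Machine $i$ holds $A^{(i)}$, and $C_i=A^{(i)T}A^{(i)}$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $[A]_k$ for a best rank-$k$ approximation of $A$. Logarithms, entropy $H$ and mutual information $I$ are in base 2. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants, and $0<\varepsilon<1$.

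The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\inf\{\tau>0:\mathsf E e^{\xi^2/\tau^2}\le2\}$. We use three standard facts (Vershynin, 2018, Chapters 2 and 4).

- **(F1)** For independent $\xi_l$, we have $\|\sum_l(\xi_l-\mathsf E\xi_l)\|_{\psi_2}^2=O(\sum_l\|\xi_l\|_{\psi_2}^2)$.
- **(F2)** Let $X$ be a random symmetric $d\times d$ matrix and let $\kappa\ge1$. If $\|x^TXx\|_{\psi_2}\le\tau/\sqrt{\kappa d}$ for every unit vector $x$, then $\|X\|_2=O(\tau)$ with probability at least $1-e^{-20\kappa d}$. This is a union bound over a $\frac14$-net of size $9^d$.
- **(F3)** A uniform matrix $X\in\{\pm1\}^{t\times d}$ with $t\le d$ has $\mathsf E\|X\|_2^2=O(d)$.

### 1.2 Problem Definitions

**Definition 1.** *$B$ is an $(\varepsilon,0)$-sketch of $A$ if $\|A^TA-B^TB\|_2\le\varepsilon\|A\|_F^2$. For $k\ge1$, it is an $(\varepsilon,k)$-sketch if this error is at most $\varepsilon\|A-[A]_k\|_F^2/k$.*

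It suffices to find a symmetric matrix close to $A^TA$. Deleting its negative eigenvalues at most doubles the error, and a square root then gives $B$.

**Definition 2.** *A protocol with $\rho$ random bits is a list of $R=2^\rho$ deterministic protocols, indexed by a public seed $r\in[R]$. On every input, at least $2/3$ of them must output a valid sketch. Its cost is the number of bits sent, averaged over seeds and maximized over inputs.*

There are no other coins, and messages are prefix-free. We assume that all parties know $\|A\|_F^2$, as the sampling function of Huang et al. also requires. Learning it takes a preliminary deterministic exchange of $O(s)$ words. The lower bounds hold even when it is given for free.

### 1.3 Previous Results

Frequent Directions (Liberty, 2013) gives a deterministic protocol, which Huang et al. implement with $O(sd/\varepsilon)$ words. They prove the following lower bound.

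**Theorem 3 (Huang et al., 2021, Theorem 10).** *Let $1/d\le\varepsilon\le c$ for a small constant $c$. Every deterministic blackboard protocol for an $(\varepsilon,0)$-sketch uses $\Omega(sd/\varepsilon)$ bits, even on sign matrices of a fixed size.*

Their singular value sampling (SVS) algorithm uses one round and $O(\sqrt{s\log d}\,d/\varepsilon)$ words. The general theorem of Newman (1991), applied to rounded local sketches, reduces its randomness to $O(\log(sd/\varepsilon))$ bits. We know of no earlier protocol that beats the deterministic bound with a number of random bits independent of $d$ and $\varepsilon$.

### 1.4 Our Contributions

Let $1/d\le\varepsilon\le c$, and suppose that $R=2^\rho$ satisfies

$$\rho R^2\le s\le d,\qquad \rho^2R^3\le s\varepsilon d. \tag{1}$$

We prove that the optimal cost of an $(\varepsilon,0)$-sketch is $\Theta(sd/(\varepsilon R))$ bits. The lower bound is a short consequence of Theorem 3, and our main result is the protocol that meets it. Running this protocol on *all* of its seeds costs only a constant factor more than the best deterministic protocol.

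If $\varepsilon d\ge\sqrt{s\log s}$, the second condition in (1) follows from the first. We can then take $R=\Theta(\sqrt{s/\log s})$, and the cost in bits is within the SVS bound in words.

Our second result is that one-round protocols gain nothing from $R\le c/\sqrt{s\varepsilon}$ seeds. It covers arbitrary encoders and decoders, so it also rules out running SVS with any pseudorandom generator that has so few seeds. For $\varepsilon\le c/s^2$ and large $d$, it separates one round from two by a factor $\sqrt{s/\log s}$ at the same seed length.

| | Random bits | Rounds | Communication |
|---|---|---|---|
| Huang et al. | $0$ | any | $\Omega(sd/\varepsilon)$ |
| SVS with Newman's theorem | $O(\log(sd/\varepsilon))$ | 1 | $O(\sqrt{s\log d}\,d/\varepsilon)$ words |
| Theorem 4 | $\rho$ | any | $\Omega(2^{-\rho}sd/\varepsilon)$ |
| Theorem 8 | $\rho$ as in (1) | 2 | $O(2^{-\rho}sd/\varepsilon)$ |
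| Theorem 5 | $\frac12\log\frac1{s\varepsilon}-O(1)$ | 1 | $\Omega(sd/\varepsilon)$ |
| Theorem 13 | $\log\frac s\varepsilon+O(1)$ | 1 | $O(\sqrt s\,d/\varepsilon)$ |

Table 1: Randomness and communication for $(\varepsilon,0)$-sketches. Costs are in bits unless marked.

### 1.5 Other Related Work

Canetti and Goldreich (1993) and Fleischer et al. (1995) studied tradeoffs between randomness and communication for two-party Boolean functions. The argument of trying every seed, used in Theorem 4, is standard in that literature. Work on distributed mean estimation usually treats randomness as free (Suresh et al., 2017). Chen et al. (2020) bound the *shared* randomness needed for very short messages, with private coins unrestricted.

Several of our tools are borrowed. The sign estimator comes from one-bit compressed sensing (Plan and Vershynin, 2013). Our audit sets are a weighted form of dispersers (Sipser, 1988). Lemma 11 takes Newman's union bound over the views of a verifier, an idea of Grossman and Moshkovitz (2020). The tournaments are those of Erdős (1963), though we have not seen them used to save random bits.

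Hiding one planted direction from one protocol is the idea behind Theorem 3, which builds on Huang and Yi (2017). Our one-round bound must hide a direction from every seed within the same input.

## 2. Lower Bounds

### 2.1 Any Number of Rounds

**Theorem 4.** *Let $1/d\le\varepsilon\le c$ for a small constant $c$. Every blackboard protocol for an $(\varepsilon,0)$-sketch with $R$ seeds has cost $\Omega(sd/(\varepsilon R))$.*

**Proof.** Run all $R$ protocols. Select an output whose Gram matrix is within $2\varepsilon\|A\|_F^2$ of more than half of the $R$ output Gram matrices. Every correct output qualifies. Every qualifying output is this close to a correct one, so it is a $(3\varepsilon,0)$-sketch. Now apply Theorem 3. ■

### 2.2 One Round

**Theorem 5.** *There is a constant $c$ such that, if $1/d\le\varepsilon\le c/(sR^2)$, every one-round protocol for an $(\varepsilon,0)$-sketch with $R$ seeds has cost $\Omega(sd/\varepsilon)$.*

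**Main idea.** We plant directions $z_1,\dots,z_R$ on all machines so that the messages under seed $r$ say almost nothing about $z_r$. Planting the other directions could expose $z_r$. We therefore prepare many candidates for each $z_r$ and plant a random one. The other directions contain too few bits to expose most of the candidates.

#### 2.2.1 A Coupling Lemma

Let $\mathrm{dist}$ denote Hamming distance.

**Lemma 6.** *Let $X$ be uniform on $\{\pm1\}^N$ and let $Y$ be a discrete random variable. From $(X,Y)$ and auxiliary randomness, one can generate a uniform $Z\in\{\pm1\}^N$ that is independent of $Y$ and has $\mathsf E\,\mathrm{dist}(X,Z)\le\sqrt{N\,H(Y)}$.*

**Proof.** Marton's inequality (Marton, 1986) says that a distribution at relative entropy $D$ bits from uniform can be coupled with the uniform distribution at expected distance at most $\sqrt{ND\ln2/2}$. Use this coupling for the law of $X$ given each value of $Y$. The average of $D$ is $I(X;Y)\le H(Y)$, and Jensen's inequality finishes the proof. ■

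#### 2.2.2 Proof of the Lower Bound

Let $\beta=10^{-5}$, and let $\sigma\le1/16$ be a small constant to be fixed below. Put
$$t=\lfloor\sigma/\varepsilon\rfloor,\qquad m=\lfloor\beta t/R\rfloor .$$
For small enough $c$ we have $m\ge\beta\sigma/(4\varepsilon R)$. Each machine will receive a matrix in $\{\pm1\}^{t\times d}$.

Suppose that a protocol has cost at most $\beta std$. Let $M_{ir}$ be the message of machine $i$ under seed $r$, and let $h_{ir}$ be its entropy when $A^{(i)}$ is uniform. Entropy is at most expected length, so

$$\frac1{sR}\sum_{i,r}h_{ir}\le\beta td. \tag{2}$$

Write $M_r=(M_{1r},\dots,M_{sr})$.

**Lemma 7.** *There is a joint distribution of an input $A$ and uniform vectors $z_1,\dots,z_R\in\{\pm1\}^d$ such that:*

1. *each $A^{(i)}$ is uniform;*
2. *each $A^{(i)}$ has rows $a_{i1},\dots,a_{iR}$, not necessarily distinct, with $\frac1{sR}\sum_{i,r}\mathsf E\,\mathrm{dist}(a_{ir},z_r)\le d\sqrt{2\beta}$;*
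3. *$I(z_r;M_r)\le sRd/m$ for every $r$.*

**Proof.** First consider one machine $i$ with a uniform input. We construct $Z_1,\dots,Z_R\in\{\pm1\}^{m\times d}$ in order. At step $r$, apply Lemma 6 with
$$X=A^{(i)},\qquad Y=(M_{ir},Z_1,\dots,Z_{r-1}),$$
so that $H(Y)\le h_{ir}+\beta td$. From the resulting $t\times d$ matrix, keep the $m$ row positions whose expected distance to the corresponding row of $A^{(i)}$ is smallest. These rows form $Z_r$. Their average expected distance is at most

$$d\sqrt{h_{ir}/(td)+\beta}. \tag{3}$$

The kept positions are deterministic. Hence $Z_r$ is uniform and independent of $(M_{ir},Z_1,\dots,Z_{r-1})$, and all $Rm$ kept rows are independent.

Draw $\ell=(\ell_1,\dots,\ell_R)$ uniformly and independently from $[m]^R$, and let $z_r=Z_r[\ell_r]$ be row $\ell_r$ of $Z_r$. Then $z=(z_1,\dots,z_R)$ is uniform and independent of $\ell$. Write $z_{-r}$ for $z$ without $z_r$, and fix all coordinates of $\ell$ except $\ell_r$. Since the rows of $Z_r$ are independent,
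$$\sum_{u=1}^m I(Z_r[u];M_{ir},z_{-r})\le I(Z_r;M_{ir},z_{-r})=I(Z_r;z_{-r}\mid M_{ir})\le Rd .$$
Averaging over $\ell$ gives

$$I(z_r;M_{ir}\mid z_{-r},\ell)\le Rd/m. \tag{4}$$

The law of $(\ell,z)$ is the same for every machine. We may therefore draw one common $(\ell,z)$, and then draw the $A^{(i)}$ independently from their conditional laws. This preserves the law of each triple $(A^{(i)},\ell,z)$, which proves item 1.

Let $a_{ir}$ be the row of $A^{(i)}$ corresponding to $Z_r[\ell_r]$. Item 2 follows from (2), (3) and concavity.

Finally, $z_r$ is independent of $(z_{-r},\ell)$, and the messages are independent given $(z,\ell)$. Therefore
$$I(z_r;M_r)\le I(z_r;M_r\mid z_{-r},\ell)\le\sum_iI(z_r;M_{ir}\mid z_{-r},\ell),$$
and (4) gives item 3. ■

**Proof (of Theorem 5).** Draw the input from Lemma 7, and draw $r$ uniformly and independently. Let $B$ be the output, and put
$$Q=\frac{A^TA}{sd},\qquad \hat Q=\frac{B^TB}{sd},\qquad x=\frac{z_r}{\sqrt d}.$$
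Consider three events.

- By item 2 and Markov's inequality, with probability at least $0.95$ the average of $\mathrm{dist}(a_{ir},z_r)$ over $i$ is at most $d/8$. The average of $\langle a_{ir},z_r\rangle$ is then at least $3d/4$, so $x^TQx\ge9/16$.
- By item 1 and (F3), with probability at least $0.95$ we have $\|Q\|_2\le c_1$, where $c_1$ does not depend on $\sigma$.
- With probability at least $2/3$ the output is correct, so $\|\hat Q-Q\|_2\le\varepsilon t\le1/16$.

All three hold with probability at least $1/2$. Let $P$ project onto the top $16t$ eigenvectors of $\hat Q$. Since $\mathrm{tr}\,Q=t$, on these events the remaining eigenvalues of $\hat Q$ are at most $1/8$, and
$$\tfrac12\le x^T\hat Qx\le(c_1+1)\|Px\|^2+\tfrac18 .$$
So $\|Px\|^2\ge\alpha:=3/(8c_1+8)$ with probability at least $1/2$.

The projection $P$ is determined by $(r,M_r)$. Suppose $z_r$ were replaced by an independent uniform vector. A $\frac12$-net of the unit sphere in the range of $P$, with Hoeffding's inequality, would give
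$$\Pr[\|Px\|^2\ge\alpha]\le5^{16t}e^{-\alpha d/8}\le2^{-\alpha d/16}.$$
The last step uses $t\le\sigma d$ and fixes $\sigma$. Data processing for relative entropy, together with item 3, now yields
$$\frac{\alpha d}{32}-1\le\frac1R\sum_rI(z_r;M_r)\le\frac{sRd}{m}\le\frac{4c}{\beta\sigma}\,d .$$
Since $d\ge1/c$, this is false for small enough $c$. ■

## 3. An Optimal Two-Round Algorithm

**Theorem 8.** *Under (1), there is a two-round protocol with $\rho$ random bits and cost $O(sd/(\varepsilon R))$ that outputs an $(\varepsilon,0)$-sketch with probability at least $0.9$.*

**Main idea.** We start from an estimator that uses a large table of coins and fails extremely rarely, and we fix a list of such tables in advance. The seed selects only which parts of the data to *audit*, that is, to read in full. The coordinator tries every listed table on those parts and flags the tables that misbehave. A table that is bad for the whole input is flagged by most seeds.

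Picking an arbitrary unflagged table is not enough. Each seed might pick a table that fails exactly where that seed did not look. So we fix a tournament on the list, and the coordinator picks a table that *beats* everything it has flagged. If many seeds picked bad tables, two of them would flag each other's choices. Each of these two tables would then beat the other, which is impossible.

Normalize so that $\sum_i\mathrm{tr}\,C_i\le1$, and put
$$T=\frac{sd}{\varepsilon R}.$$
We first obtain error $O(\varepsilon)$ under the slightly stronger assumption

$$\rho R^2\le s\le d,\qquad\rho^2R^3\le c_0\,s\varepsilon d, \tag{5}$$

where $c_0$ is small. No other constant below depends on $c_0$.

### 3.1 Splitting the Input into Layers

Let $\lambda_j=2^j\varepsilon/s$ for $0\le j\le J$, where $J=\lceil\log(s/\varepsilon)\rceil$.

**Lemma 9.** *Machine $i$ can deterministically write $C_i=E_i+\sum_{j=0}^JD_{ij}$, with symmetric $D_{ij}$, and find integers $0\le n_{ij}\le d$ such that*
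$$\|E_i\|_2\le\varepsilon/s,\quad \|D_{ij}\|_2\le2\lambda_j,\quad \mathrm{rank}\,D_{ij}\le n_{ij},\quad\sum_jn_{ij}\lambda_j\le4\,\mathrm{tr}\,C_i .$$
*Given $n_{ij}$, the layer $D_{ij}$ has an exact description of $15n_{ij}d$ bits.*

**Proof.** A symmetric matrix of rank at most $q$ and norm at most 1 equals $UV^T$, where $U,V\in\mathbb R^{d\times q}$ have spectral norm at most 1. By a volume bound, such factors have a $\frac1{64}$-net of size $129^{qd}$. Products of net points cover the matrices in question to within $\frac1{32}$. Hence this set of matrices contains a $\frac1{16}$-net of size at most $2^{15qd}$.

Start with $M=C_i$ and process $j=J,\dots,0$, maintaining $\|M\|_2\le2\lambda_j$. Let $W$ be the part of the spectral decomposition of $M$ with eigenvalues exceeding $\lambda_j/2$ in absolute value, and let $n_{ij}$ be its rank. From the net scaled by $2\lambda_j$, choose $D_{ij}$ with $\|D_{ij}-W\|_2\le\lambda_j/8$. Replace $M$ by $M-D_{ij}$.

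The new matrix has norm at most $5\lambda_j/8$, which maintains the invariant. Its nuclear norm has dropped by at least
$$n_{ij}\lambda_j/2-2n_{ij}\lambda_j/8=n_{ij}\lambda_j/4 .$$
The initial nuclear norm is $\mathrm{tr}\,C_i$, and we take $E_i$ to be the final $M$. ■

Summing over machines gives

$$\sum_{i,j}2^jn_{ij}\le4s/\varepsilon. \tag{6}$$

Call $(n_{ij})$ the *profile*. In unary it takes $O(s/\varepsilon+sJ)$ bits, which is $O(T)$ because $d/R\ge\sqrt s$. By (6), all layers with $j\ge\rho$ can be sent exactly in $O(T)$ bits. This settles the case $\rho=0$. From now on $\rho\ge1$, and we consider only layers $j<\rho$.

### 3.2 Estimating the Layers from a Coin Table

A *table* $\omega$ contains a pair $(G_{ijl},\gamma_{ijl})\in\mathbb R^{d\times d}\times\mathbb R$ for each $i$, $j$ and $l\le d^2$. In a *random table*, all entries are independent standard Gaussians.

Fix a layer with $n_{ij}>0$, and put
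$$f=2\lambda_j\sqrt{n_{ij}}\ge\|D_{ij}\|_F,\qquad b=n_{ij}\lceil2^jd/R\rceil\le d^2.$$
Given a table, the machine sends the $b$ signs
$$y_l=\mathrm{sign}\Big(\langle G_{ijl},D_{ij}\rangle+\gamma_{ijl}\sqrt{f^2-\|D_{ij}\|_F^2}\Big).$$
The coordinator forms
$$\hat D_{ij}=\sqrt{\frac\pi2}\,\frac fb\sum_{l\le b}y_l\,\frac{G_{ijl}+G_{ijl}^T}2 .$$
For empty layers, $\hat D_{ij}=0$. Since $d\ge R$, (6) bounds the total number of signs by $8T$.

A standard Gaussian vector $g$ satisfies $\mathsf E[\mathrm{sign}(\langle g,a\rangle)g]=\sqrt{2/\pi}\,a/\|a\|$, so $\hat D_{ij}$ is unbiased for a random table. For a unit vector $x$, the variable $y_l\,x^TG_{ijl}x$ has the absolute value of a standard Gaussian. Thus (F1) gives

$$\|x^T(\hat D_{ij}-D_{ij})x\|_{\psi_2}^2=O(f^2/b)=O\Big(\frac{\lambda_j^2R}{2^jd}\Big). \tag{7}$$

**Bundles.** Define
$$\kappa=\Big\lfloor\frac s{\rho R^2}\Big\rfloor\ge1,\qquad g_j=\frac{\kappa R}{2^j},\qquad \mu=g_j\lambda_j=\frac{\kappa R\varepsilon}s\le\frac\varepsilon{\rho R}.$$
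In layer $j$, divide the machines into consecutive *bundles* of $g_j$ machines, the last possibly smaller. For a bundle $u$, let $D_u$ and $\hat D_u$ be the sums of its layers and of their estimates. Then $\|D_u\|_2\le2\mu$. By (7) and (F1),

$$\|x^T(\hat D_u-D_u)x\|_{\psi_2}=O(\mu/\sqrt{\kappa d}). \tag{8}$$

By (F2), there is a constant $c_2$ such that the event $\mathcal E_u=\{\|\hat D_u\|_2>c_2\mu\}$ has probability at most $e^{-20\kappa d}$. The coordinator sets $\tilde D_u=0$ on this event, and $\tilde D_u=\hat D_u$ otherwise. The error $X_u=\tilde D_u-D_u$ then has norm at most $(c_2+2)\mu$ for *every* table.

**Blocks.** In layer $j$, let
$$L_j=j+\min\{j,\lfloor\log\rho\rfloor\}.$$
For each height $0\le h\le L_j$, divide the bundles into consecutive *blocks* of $4^h$ bundles, the last possibly smaller. Blocks of different heights count as different objects. They form a forest in which each block has at most four children. There are at most $\rho^2s\le d^2$ blocks over all layers.

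A block $v$ of height $h$ has *weight* $w(v)=2^h\mu$ and error $X_v=\sum_{u\in v}X_u$. Let $W_{jh}$ be the total weight at height $h$ in layer $j$. Then

$$W_{jh}=\Big\lceil\frac s{g_j4^h}\Big\rceil2^h\mu\le\varepsilon2^{j-h}+2^h\mu,\qquad 2^{L_j}\mu\le\frac{\varepsilon2^j}R. \tag{9}$$

So the blocks of layer $j$ weigh at most $4\varepsilon2^j$ in total. The roots of all layers together weigh at most

$$\varepsilon\sum_{j<\rho}\Big(2^{-j}+\frac2\rho+\frac{2^j}R\Big)\le5\varepsilon. \tag{10}$$

A table *spoils* $v$ if $\|X_v\|_2>c_3w(v)$, where $c_3\ge c_2+2$ is a large constant. Blocks of height 0 are never spoiled. A table is *bad* for an input if the blocks it spoils weigh more than $\varepsilon$ in total.

**Claim 1.** *For a fixed input, a random table spoils a given block with probability at most $e^{-20\kappa d}$.*

**Proof.** For a unit vector $x$,
$$|x^TX_ux|\le|x^T(\hat D_u-D_u)x|+2\mu\mathbf 1_{\mathcal E_u}.$$
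The indicator has $\psi_2$-norm $O(1/\sqrt{\kappa d})$. With (8), this gives $\|x^TX_ux\|_{\psi_2}=O(\mu/\sqrt{\kappa d})$. Distinct bundles are independent. By (F1) and (F2), we have $\|X_v-\mathsf EX_v\|_2=O(2^h\mu)$ except with probability $e^{-20\kappa d}$.

It remains to bound the bias. By Cauchy–Schwarz,
$$|x^T(\mathsf EX_u)x|=|\mathsf E[x^T\hat D_ux\,\mathbf 1_{\mathcal E_u}]|=O(\mu e^{-10d}).$$
A block has at most $s\le d$ bundles, so $\|\mathsf EX_v\|_2=O(\mu)$. ■

**Claim 2.** *If the table is not bad, then*
$$\hat C=\sum_i\sum_{j\ge\rho}D_{ij}+\sum_u\tilde D_u$$
*satisfies $\|\hat C-\sum_iC_i\|_2\le(7c_3+1)\varepsilon$.*

**Proof.** Descend from the roots, stopping on each branch at the first unspoiled block. The blocks reached partition the bundles. Each is a root or a child of a spoiled block, and the children of $v$ weigh at most $2w(v)$ together. By (10), the blocks reached weigh at most $7\varepsilon$. Their errors therefore add up to at most $7c_3\varepsilon$. The matrices $E_i$ contribute at most $\varepsilon$. ■

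### 3.3 Auditing

**Lemma 10.** *There are sets of blocks $S_1,\dots,S_R$, independent of the input, such that:*

1. *for each $(i,j)$, only $O(2^j)$ of the sets contain a layer-$j$ block that includes machine $i$;*
2. *for every $U\subseteq[R]$ with $|U|\ge R/40$, the blocks outside $\bigcup_{r\in U}S_r$ weigh at most $\varepsilon$ in total.*

**Proof.** For a block $v$ in layer $j$, let $p_v=Rw(v)/\varepsilon$. Draw $\lceil160(p_v+j+1)\rceil$ seeds independently and uniformly, and put $v$ in their sets.

Machine $i$ lies in one layer-$j$ block at each of at most $2j+1$ heights. By (9), the values $p_v$ of these blocks sum to at most $2^{j+1}$. This gives item 1 for every outcome.

Fix $U$ as in item 2. Let $\chi_v$ indicate that no seed drawn for $v$ lies in $U$. These indicators are independent, and $\Pr[\chi_v=1]\le e^{-4(p_v+j+1)}$. Thus
$$\mathsf Ee^{4p_v\chi_v}\le1+e^{-4(j+1)}(1-e^{-4p_v})\le\exp\big(4p_ve^{-4(j+1)}\big).$$
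The values $p_v$ in layer $j$ sum to at most $4R2^j$, so
$$\mathsf E\exp\Big(4\sum_vp_v\chi_v\Big)\le\exp\Big(16R\sum_{j\ge0}2^je^{-4(j+1)}\Big)\le e^R .$$
Item 2 fails for $U$ exactly when $\sum_vp_v\chi_v>R$, which has probability at most $e^{-3R}$. A union bound over at most $2^R$ sets $U$ completes the proof. ■

The *audit* of seed $r$ consists of the exact descriptions of all layers $D_{ij}$ that occur in blocks of $S_r$. By item 1 and (6), its length averaged over seeds is at most
$$\frac1R\sum_{i,j}O(2^j)\cdot15n_{ij}d\le c_4T .$$
Call a seed *ordinary* for an input if its audit has at most $40c_4T$ bits. All but at most $R/40$ seeds are ordinary.

The *view* of an ordinary seed consists of the seed, the profile and the audit. Over all inputs, there are at most $2^{c_5T}$ views. A view *flags* a table if that table spoils some block in $S_r$. This can be decided from the view alone.

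**Lemma 11.** *Let $K=\lceil2(c_5T+1)/(\kappa d)\rceil$ and $N=16^K$. Then $K=O(\rho R/\varepsilon)$, and there are tables $\omega_1,\dots,\omega_N$ of which every view flags fewer than $K$.*

**Proof.** Since $\kappa\ge s/(2\rho R^2)$, we have
$$K=O(\rho R/\varepsilon),\qquad \kappa d\ge sd/(2\rho R^2).$$
So (5), with $c_0$ small enough, gives $8K\le\kappa d$.

Draw the tables independently at random. By Claim 1, a fixed view flags each with probability at most $d^2e^{-20\kappa d}\le2^{-\kappa d}$. The probability that some view flags $K$ of them is at most
$$2^{c_5T}(N2^{-\kappa d})^K\le2^{c_5T-\kappa dK/2}<1 .\qquad■$$

### 3.4 Our Algorithm

In a *tournament*, exactly one of any two distinct vertices beats the other, and no vertex beats itself.

**Lemma 12 (Erdős, 1963).** *There is a tournament on $N=16^K$ vertices in which, for every set of at most $K$ vertices, some vertex beats them all.*

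**Proof.** A random tournament fails with probability at most
$$N^K(1-2^{-K})^{N-K}\le\exp(3K^2-2^{3K-1})<1 .\qquad■$$

Fix the audit sets, the list of tables and the tournament on $[N]$. They depend only on $s,d,\varepsilon$ and $\rho$.

**Algorithm 1.** Machine $i$, with seed $r$.

1. Compute the layers of Lemma 9.
2. Send the numbers $n_{ij}$, the layers with $j\ge\rho$, and the layers that occur in blocks of $S_r$.
3. On receiving an index $a\in[N]$, send the signs of Section 3.2 for the table $\omega_a$.

**Algorithm 2.** Coordinator, with seed $r$.

1. If $r$ is ordinary, compute the set $\Phi_r\subseteq[N]$ of indices flagged by its view. Otherwise put $\Phi_r=\emptyset$.
2. Let $a_r$ be the first vertex that beats every member of $\Phi_r$. Send it to all machines.
3. Compute $\hat C$ as in Claim 2, and output the square root of its positive part.

**Proof (of Theorem 8).** The vertex $a_r$ exists by Lemmas 11 and 12.

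*Communication cost.* We have seen that the profile, the exact layers, the signs and the average audit each take $O(T)$ bits. Announcing $a_r$ takes $4Ks=O(s\rho R/\varepsilon)$ bits. This is $O(T)$ because $\rho R^2\le d$.

*Correctness.* Fix an input, and let $F$ be the set of ordinary seeds $r$ for which $\omega_{a_r}$ is bad. For $r\in F$, define
$$U_r=\{r'\in[R]:\ \omega_{a_r}\text{ spoils no block of }S_{r'}\}.$$
The blocks spoiled by $\omega_{a_r}$ weigh more than $\varepsilon$, and they lie outside $\bigcup_{r'\in U_r}S_{r'}$. Lemma 10 therefore gives $|U_r|<R/40$.

Take any $r,r'\in F$, possibly equal. If $r'\notin U_r$, then $a_r\in\Phi_{r'}$, so $a_{r'}$ beats $a_r$. Likewise, if $r\notin U_{r'}$, then $a_r$ beats $a_{r'}$. These cannot both happen, so $r'\in U_r$ or $r\in U_{r'}$. Counting ordered pairs gives
$$|F|^2\le2\sum_{r\in F}|U_r|\le|F|\,R/20 .$$
Hence $|F|\le R/20$. At most $R/40$ further seeds are not ordinary. By Claim 2, more than $0.9R$ seeds give a sketch with error at most $2(7c_3+1)\varepsilon$.

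This proves the result under (5), up to a constant in the error. Under (1), run the protocol with $\varepsilon/(14c_3+2)$ in place of $\varepsilon$. Discard a constant number of the random bits, or all of them if there are fewer, so that (5) holds. The cost grows by a constant factor. ■

With one more round, the bound holds for every seed and not only on average. The machines send the profile first, and the audit is skipped if the seed is not ordinary.

## 4. Extensions

### 4.1 One Round with a Longer Seed

**Theorem 13.** *For $s\le d$, there is a one-round protocol for an $(\varepsilon,0)$-sketch with $\log(s/\varepsilon)+O(1)$ random bits and cost $O(\sqrt s\,d/\varepsilon)$.*

**Proof.** Use the layers and the estimates $\hat D_{ij}$, without bundles, with $\rho_0=\lfloor\frac12\log s\rfloor$ and $R_0=2^{\rho_0}$ in place of $\rho$ and $R$. The profile, the exact layers and the signs cost $O(\sqrt s\,d/\varepsilon)$ bits.

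The bounds (7) sum to $O(\varepsilon^2R_0^2/(sd))=O(\varepsilon^2/d)$. By (F1) and (F2), a random table gives error $O(\varepsilon)$ except with probability $2^{-20d}$.

Draw one table for each of $R$ seeds. For fixed layers, the probability that at least $R/10$ of them fail is at most $2^R2^{-2dR}\le2^{-dR}$. By (6), there are $2^{O(sd/\varepsilon)}$ possible collections of layers. So some list of $R=O(s/\varepsilon)$ tables works for all of them. Rescaling $\varepsilon$ finishes the proof. ■

For $\varepsilon\le c/s^2$, Theorems 5 and 13 show that the $\sqrt s$ saving in one round takes $\Theta(\log(1/\varepsilon))$ random bits.

### 4.2 $(\varepsilon,k)$-Sketches and Distributed PCA

Here entries are integers of magnitude $\mathrm{poly}(nd/\varepsilon)$, and a word has $O(\log(nd/\varepsilon))$ bits.

**Corollary 14.** *Suppose (1) holds with $\varepsilon/k$ in place of $\varepsilon$. With $\rho$ random bits, an $(\varepsilon,k)$-sketch can be computed using $O(skd)$ words plus $O(skd/(\varepsilon R))$ bits. The same bound holds for $(1+\varepsilon)$-approximate rank-$k$ PCA in squared Frobenius error.*

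**Proof.** We use the reduction of Huang et al. (2021, Sections 3.2 and 4). They show that the covariance of an integer matrix of rank at most $2k$ can be sent exactly in $O(kd)$ words. Machines holding such a matrix do so.

For every other machine, their bound (12) shows that $\tau_i=\|A^{(i)}-[A^{(i)}]_k\|_F^2$ is at least $1/\mathrm{poly}(nd/\varepsilon)$. So $O(kd)$ words describe the top-$k$ part of $C_i$ to within $\varepsilon\tau_i/k$.

The remaining parts are positive semidefinite, with total trace $\sum_i\tau_i\le\|A-[A]_k\|_F^2$. The parties learn this trace to within a factor 2 using $O(s)$ words. They then run the protocol of Theorem 8 on these parts with accuracy $\varepsilon/k$. Adjusting constants gives an $(\varepsilon/2,k)$-sketch. By Lemma 3 of the same paper, its top $k$ right singular vectors solve the PCA problem. ■

## 5. Conclusion

Throughout the range (1), each random bit halves the communication needed for a covariance sketch, up to one overall constant. Two rounds attain this rate, while one round gains nothing until the seed has about $\frac12\log\frac1{s\varepsilon}$ bits.

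Three questions remain. When $d$ is close to $1/\varepsilon$, our tradeoff stops near $\rho=\frac13\log s$, and we do not know whether it continues to $\frac12\log s$. The one-round threshold is located only between $\frac12\log\frac1{s\varepsilon}$ and $\log\frac s\varepsilon$ bits. Finally, the coordinator searches an exponentially long list, and it is open whether the same tradeoff can be achieved in polynomial time.
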